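\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\Prob}{\operatorname{\mathsf{P}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\De}{\Delta}
\newcommand{\simpl}{\mathsf{simpl}}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}

\title[A short proof of Pinelis's bounds]{A short proof of Pinelis's exact bounds on the misclassification probability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Misclassification probability, total variation norm, Gini's mean difference, guesswork}

\subjclass[2020]{Primary: 60E15, 62H30. Secondary: 26D15, 62C10}

\begin{abstract}
Pinelis bounded the Bayes error for finitely many classes from both sides by functions of the sum of the pairwise total variation distances between the classes. We prove his theorem by sorting the posterior probabilities, averaging them, and estimating two finite sums term by term. No convexity is used and no extremal problem has to be solved. The same estimates give all cases of equality.
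\end{abstract}

\maketitle

\tableofcontents

\section{Introduction, summary and discussion}\label{intro}

Let $(X,Y)$ be a random pair consisting of an observation $X$ in an arbitrary measurable space $(S,\Sigma)$ and a label $Y$ in $[k]:=\{1,\dots,k\}$, where $k\ge2$. A classifier is a measurable map $f\colon S\to[k]$, and the quantity to be estimated is the Bayes error
\begin{equation*}
p_*:=\inf_f\Prob(f(X)\ne Y).
\end{equation*}

Write $\mu$ for the law of $X$, and put $\mu_y(B):=\Prob(X\in B,\,Y=y)$ for $B\in\Sigma$ and $y\in[k]$. Since the $\mu_y$ add up to $\mu$, they have $\mu$-densities $\rho_y$, the posterior probabilities. We choose these to be nonnegative with sum $1$ at every point of $S$. The following formula is standard.

\begin{proposition}\label{prop:bayes}
The infimum defining $p_*$ is attained, and
\begin{equation*}
p_*=1-\int_S\max_{y\in[k]}\rho_y\dd\mu.
\end{equation*}
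\end{proposition}

Section~\ref{proofs} contains the proofs, including one of this formula.

We measure how far apart the classes are by
\begin{equation*}
\De:=\sum_{1\le y<z\le k}\|\mu_y-\mu_z\|=\int_S\,\sum_{1\le y<z\le k}|\rho_y-\rho_z|\dd\mu.
\end{equation*}

\begin{remark}\label{rem:range}
Summing and integrating $|\rho_y-\rho_z|\le\rho_y+\rho_z$ gives $0\le\De\le k-1$.
\end{remark}

Our purpose is to give a simpler proof of the following result, in which $\ceil\De$ denotes $\De$ rounded up to an integer.

\begin{theorem}[Pinelis {\cite[Theorem~3]{pinelis}}]\label{th:main}
For every pair $(X,Y)$ as above,
\begin{equation}\label{eq:main}
L(\De)\le p_*\le U(\De)\le U_\simpl(\De),
\end{equation}
where
\begin{align*}
L(\De)&:=1-\frac{1+\De}k,\\
U(\De)&:=1-\frac{k+1+\De-2\ceil\De}{(k-\ceil\De)(k+1-\ceil\De)},\\
U_\simpl(\De)&:=1-\frac1{k-\De}.
\end{align*}
\end{theorem}

To describe the cases of equality, let $r_1(x)\ge\dots\ge r_k(x)$ be the numbers $\rho_1(x),\dots,\rho_k(x)$ in nonincreasing order. Each $r_i$ is measurable, because $r_i=\max_{|I|=i}\min_{y\in I}\rho_y$, with $I$ ranging over subsets of $[k]$.

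\begin{proposition}\label{prop:exact}
Let $n:=k-\ceil\De$. Then
\begin{enumerate}[(i)]
\item $p_*=L(\De)$ if and only if $r_2=\dots=r_k$ $\mu$-almost everywhere (a.e.);
\item $p_*=U(\De)$ if and only if, $\mu$-a.e., $r_1=\dots=r_n$ and $r_i=0$ for $n+2\le i\le k$;
\item $U(\De)=U_\simpl(\De)$ if and only if $\De$ is an integer.
\end{enumerate}
For every $d\in[0,k-1]$, each of the equalities $p_*=L(d)$ and $p_*=U(d)$ holds for some pair $(X,Y)$ with $\De=d$.
\end{proposition}

\begin{remark}\label{rem:equality}
The exactness of the bounds is due to Pinelis \cite[Proposition~4]{pinelis}. In the arXiv text, that proposition also says that $p_*=L(\De)$ or $p_*=U(\De)$ forces $(r_1,\dots,r_k)$ to be $\mu$-a.e.\ constant. This condition is too restrictive, and (i) and (ii) correct it. For example, let $k=2$ and let $X$ take two equally likely values, with posterior vectors $(1,0)$ and $(\frac12,\frac12)$. Then $\De=\frac12$ and $L(\De)=p_*=U(\De)=\frac14$.
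\end{remark}

Let us compare our argument with the earlier ones. The proof in \cite[Lemma~10]{pinelis} also begins by sorting. It then changes variables twice, first to the gaps $r_i-r_{i+1}$ and then to the weights $i(r_i-r_{i+1})$. This leads to a moment problem for the convex function $i\mapsto1/i$, which is solved by means of two affine comparison functions and two extremal two-point distributions. The outcome is a pointwise inequality, and one needs the concavity of $U$ and Jensen's inequality to integrate it.

Two observations make these steps unnecessary. First, both $p_*$ and $\De$ are affine in the \emph{sorted} posterior probabilities, so one can integrate at the outset. Second, the resulting sums can be bounded term by term: for $L$ we discard nonnegative terms, and for $U$ we first shift the coefficients so that they change sign at a suitable index. This shift is the familiar device from the proofs of the Neyman--Pearson lemma and of the bathtub principle \cite[Theorem~1.14]{lieb-loss}. The last equality in \eqref{eq:linear} below is the classical rank formula for Gini's mean difference.

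The other work closest to ours concerns guessing. If the labels are tried in order of decreasing posterior probability, then the expected number of trials needed to find $Y$ is $G:=\sum_i i\int_S r_i\dd\mu$, and \eqref{eq:linear} shows that $\De=k+1-2G$. Hence the bounds $L(\De)\le p_*\le U_\simpl(\De)$ are equivalent to
\begin{equation*}
\frac12+\frac1{2(1-p_*)}\le G\le1+\frac k2\,p_*.
\end{equation*}
For finite $S$, these inequalities appear in Chen, Cao, Wang and Feng \cite[Corollaries~1 and~2]{ccwf}, who quote the unconditional form of the second one from earlier work. Sason and Verd\'u \cite[Section~III-E]{sason-verdu} found the exact bounds on $G$, and on other guessing moments, for a given $p_*$. Rioul \cite{rioul} derives optimal bounds on $G$ by majorization.

In particular, for a single probability vector $a_1\ge\dots\ge a_k$, the inequality in \eqref{eq:upper} below occurs in the proof of \cite[Lemma~2]{ccwf}, with $\lfloor1/a_1\rfloor$ in place of $n$. It is obtained there by identifying the vector that minimizes $G$ for a given $a_1$, and it is followed by a calculation similar to \eqref{eq:simpl}. To reach $U(\De)$ in that way, one must justify the minimizer and then invert a piecewise linear function of $a_1$. The termwise estimate needs neither step: it is valid for every $n\in[k]$, so $n$ may be chosen directly in terms of $\De$.

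Thus, the contribution of this note is the simpler proof, together with the corrected equality conditions. None of the cited results is used in the proofs.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Every classifier $f$ satisfies
\begin{equation*}
\Prob(f(X)=Y)=\sum_{y=1}^k\mu_y(\{f=y\})=\int_S\rho_{f(x)}(x)\,\mu(\mathrm{d}x)\le\int_S\max_y\rho_y\dd\mu.
\end{equation*}
Equality holds if $f(x)$ is the first label maximizing $\rho_y(x)$. This $f$ is measurable, since it is determined by finitely many comparisons of measurable functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $a_i:=\int_S r_i\dd\mu$, so that $a_1\ge\dots\ge a_k\ge0$ and $\sum_i a_i=1$. Since $\max_y\rho_y=r_1$ and $\sum_{y<z}|\rho_y-\rho_z|=\sum_{i<j}(r_i-r_j)$, integration gives
\begin{equation}\label{eq:linear}
1-p_*=a_1,\qquad \De=\sum_{i<j}(a_i-a_j)=\sum_{i=1}^k(k+1-2i)\,a_i.
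\end{equation}
The last equality holds because $a_i$ is added $k-i$ times and subtracted $i-1$ times.

Keeping only the pairs with $i=1$, we get
\begin{equation}\label{eq:lower}
\De\ge\sum_{j=2}^k(a_1-a_j)=ka_1-1,
\end{equation}
which is $L(\De)\le p_*$.

Next, let $n:=k-\ceil\De\in[k]$ and $\theta:=\ceil\De-\De\in[0,1)$, so that
\begin{equation*}
1-U(\De)=\frac{n+1-\theta}{n(n+1)},\qquad 1-U_\simpl(\De)=\frac1{n+\theta}.
\end{equation*}
Adding $2n+1-k$ to $\De=k-n-\theta$ and to each coefficient $k+1-2i$ in \eqref{eq:linear}, we obtain
\begin{equation}\label{eq:upper}
n+1-\theta=2\sum_{i=1}^k(n+1-i)\,a_i\le2\sum_{i=1}^n(n+1-i)\,a_1=n(n+1)\,a_1,
\end{equation}
because $a_i\le a_1$ and the terms with $i>n$ are nonpositive. This is $p_*\le U(\De)$. Finally, $U(\De)\le U_\simpl(\De)$, because
\begin{equation}\label{eq:simpl}
(n+1-\theta)(n+\theta)=n(n+1)+\theta(1-\theta)\ge n(n+1).
\end{equation}
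The theorem is proved.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Equality holds in \eqref{eq:lower} exactly when all the discarded terms vanish, that is, when $a_2=\dots=a_k$. It holds in \eqref{eq:upper} exactly when $a_i=a_1$ for $i\le n$ and $a_i=0$ for $i\ge n+2$. The functions $r_i$ and $r_i-r_j$ with $i<j$ are nonnegative, so each has integral zero if and only if it vanishes $\mu$-a.e. This proves (i) and (ii). Equality in \eqref{eq:simpl} means that $\theta=0$, which proves (iii).

Now fix $d\in[0,k-1]$. Any probability vector $a_1\ge\dots\ge a_k$ can occur in \eqref{eq:linear}: take $X$ constant and $\Prob(Y=i)=a_i$. For the lower bound, choose
\begin{equation*}
a_1=\frac{1+d}k,\qquad a_2=\dots=a_k=\frac{1-a_1}{k-1}.
\end{equation*}
This is a nonincreasing probability vector, since $\frac1k\le a_1\le1$. It gives equality in \eqref{eq:lower}, so $\De=ka_1-1=d$ and $p_*=L(d)$.

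For the upper bound, now let $n:=k-\ceil d$ and $\theta:=\ceil d-d$, and choose
\begin{equation*}
a_1=\dots=a_n=\frac{n+1-\theta}{n(n+1)},\qquad a_{n+1}=\frac\theta{n+1},\qquad a_i=0\quad(i\ge n+2).
\end{equation*}
If $n=k$, then $d=\theta=0$ and the entry $a_{n+1}$ is omitted. The entries add up to $1$, and they are nonincreasing because $a_1>\frac1{n+1}>\frac\theta{n+1}$. By \eqref{eq:linear},
\begin{equation*}
\De+2n+1-k=2\sum_{i=1}^k(n+1-i)\,a_i=n(n+1)\,a_1=n+1-\theta.
\end{equation*}
Hence $\De=k-n-\theta=d$ and $p_*=1-a_1=U(d)$.
\end{proof}

We end with one more connection to earlier results. Let $T$ be uniform on $(0,1)$ and independent of $X$, and let $A_y:=\{T<\rho_y(X)\}$. The union of these events has probability $1-p_*$, while
\begin{equation*}
S_1:=\sum_y\Prob(A_y)=1,\qquad S_2:=\sum_{y<z}\Prob(A_y\cap A_z)=\frac{k-1-\De}2,
\end{equation*}
since $2\min(u,v)=u+v-|u-v|$. With $n=k-\ceil\De$, the two upper bounds on $p_*$ therefore read
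\begin{equation*}
\Prob\Big(\bigcup_yA_y\Big)\ge\frac{2S_1}{n+1}-\frac{2S_2}{n(n+1)}
\qquad\text{and}\qquad
\Prob\Big(\bigcup_yA_y\Big)\ge\frac{S_1^2}{S_1+2S_2}.
\end{equation*}
These are instances of the inequalities of Dawson and Sankoff \cite{dawson-sankoff} and of Chung and Erd\H{o}s \cite{chung-erdos}, respectively.

\end{document}
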